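# A sharp regret formula for the ADAM-Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks are usually trained with the ADAM-Optimizer. Its original convergence proof bounds the regret in terms of the sizes of the gradients, and this bound is known to be false. We determine the best possible bound of this kind. For every sequence of gradient sizes for which the steps are small compared with the domain, we give an explicit formula for the worst-case regret, correct up to an absolute constant. Its main term is the $L^1$ modulus of continuity of the inverse step size, regarded as a function of the distance travelled. The formula covers arbitrary non-monotone step sizes with momentum and yields a necessary and sufficient condition for convergence. We also compute the exact worst-case average regret of ADAM and extend the criterion to matrix step sizes.

## 1 Introduction

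Most neural networks are trained by a gradient method with an adaptive step size, and the usual choice is the ADAM-Optimizer of Kingma and Ba [1]. To justify it, they bounded the regret, or error sum, $R(T)$ by an expression in the gradient sizes $|g_{t,i}|$. Bock, Goppold and Weiß [2] corrected several steps of that proof and left one inequality as a conjecture.

The conjecture is false [3], and there is a more serious obstacle. Term ② of the proof in [2] is summed as if the step size of ADAM never increased. Reddi, Kale and Kumar [4] found this gap in [1] and gave examples in which projected ADAM has a linear error sum. Heilman and Mohanty [5] recently extended these examples to all decay rates, with a small unspecified lower bound on $R(T)/T$. Positive results force the step size to be monotone [4], [6], pay for its fluctuations step by step [7], [8], or assume a fixed smooth objective [9].

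This leaves open the question behind [1] and [2]: what is the correct bound? We answer it as follows.

* Theorem 4.5 determines the worst error sum for **each individual sequence of gradient sizes**, up to a factor 15, provided that the steps are small compared with the domain.
* Corollaries 4.6 and 4.7 derive a necessary and sufficient condition for the claim of [1] and [2], and the sharp trade-off between step size and memory.
* Theorem 5.2 treats the algorithm of [2] in dimension $d$, with diameter $D$, gradient bound $G$ and stabilizer $\epsilon$. For all decay rates, the worst asymptotic value of $R(T)/T$ is exactly
$$\frac{d\,D\,G^2}{\big(\sqrt{\epsilon}+\sqrt{2G+2\epsilon}\big)^2}.$$
* Theorem 6.1 extends the criterion to matrix step sizes.

To our knowledge, neither a two-sided bound of this kind nor the exact constant was known. Several ingredients are borrowed. Our net step size is a version of the net update factor of Zhou et al. [10], and shifted iterates are a standard tool for momentum [11]. The smoothing in Lemma 4.4 is classical [12, Ch. 6]. The rounding arguments follow [13] and [14], and Lemma 5.1 is a variant of an estimate of Xie and Li [15].

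## 2 Neural networks and error functions

The weights of a network form a vector $w\in\mathbb R^d$. In training step $t$, the current data define an error function $e_t$, and the optimizer receives the gradient $g_t=\nabla e_t(w_t)$. As in [1] and [2], every $e_t$ is convex and differentiable.

We keep the weights in the box $X=[0,D]^d$ and write $\Pi$ for the coordinatewise projection onto it. In [2] there is no projection, and the iterates are assumed to have $\ell_\infty$-diameter at most $D$. After a translation, such a run is a projected run in which $\Pi$ is never active, so our upper bounds apply to it. The runs constructed for our lower bounds never activate $\Pi$ either.

## 3 Method of moments – ADAM

### 3.1 Method of moments

**Definition 3.1 (Method of moments with adaptive step size).** Let $\beta\in[0,1)$, let $\theta_t\in[0,\beta]$ be fixed numbers, and let $w_1\in X$ and $n_0=0$. The weights are changed by
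$$n_t=\theta_tn_{t-1}+g_t,\qquad w_{t+1,i}=\Pi\big(w_{t,i}-\gamma_{t,i}\,n_{t,i}\big).$$
Each step size $\gamma_{t,i}>0$ may be an arbitrary function of $t$, $i$ and the sizes $|g_{s,j}|$ with $s\le t$ and $j\le d$.

This includes AdaGrad, RMSProp, AdaMax, AMSGrad and gradient descent with any positive schedule. We write $\theta_{s,t}=\theta_{s+1}\cdots\theta_t$, with $\theta_{s,s}=1$.

### 3.2 ADAM-Optimizer

> **Algorithm 1: ADAM-Optimizer**
>
> **Data:** $\eta_t>0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\lambda\in(0,1]$, $\beta_{1,t}=\beta_1\lambda^{t-1}$, $\epsilon>0$ and $w_1\in X$.
>
> Start with $m_0=v_0=0$. For $t=1,2,\dots$ compute, coordinatewise,
> $$m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
> $$\hat m_t=\frac{m_t}{1-\beta_1^t},\qquad \hat v_t=\frac{v_t}{1-\beta_2^t},\qquad w_{t+1}=\Pi\Big(w_t-\eta_t\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon}\Big).$$

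The version in [2] has $\lambda<1$ and $\eta_t=\eta/\sqrt t$. In practice one takes $\lambda=1$. We put $b=\lim_t\beta_{1,t}$, so $b=0$ in the first case and $b=\beta_1$ in the second.

Algorithm 1 satisfies Definition 3.1 with $\beta=\beta_1$, $\theta_1=0$ and
$$n_t=\frac{m_t}{1-\beta_{1,t}},\qquad \theta_t=\beta_{1,t}\frac{1-\beta_{1,t-1}}{1-\beta_{1,t}}\quad(t\ge2),\qquad \gamma_t=\frac{\eta_t(1-\beta_{1,t})}{(1-\beta_1^t)(\sqrt{\hat v_t}+\epsilon)}. \tag{1}$$

## 4 Convergence proof

We begin with the usual consequence of convexity.

**Lemma 4.1.** For every $u$ we have $e_t(w_t)-e_t(u)\le\langle g_t,w_t-u\rangle$, with equality if $e_t$ is linear.

**Definition 4.2 (Error sum).** The error sum of a run is
$$R(T)=\max_{u\in X}\sum_{t=1}^T\big(e_t(w_t)-e_t(u)\big).$$
For nonnegative numbers $a=(a_{t,i})_{t\le T,\,i\le d}$, let $R^*(a)$ be the supremum of $R(T)$ over all starting points and error functions whose run satisfies $|g_{t,i}|=a_{t,i}$.

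Thus $R^*$ is the smallest valid bound that depends only on the gradient sizes. The sizes determine all step sizes. By Lemma 4.1, $R^*(a)$ is therefore a sum of $d$ one-dimensional maxima over signs, starting points and comparators. We drop the index $i$ when we work in one coordinate.

**Definition 4.3 (Net step size and modulus).** Fix one coordinate. Put $\alpha_{T+1}=0$, $\bar n_0=0$ and
$$\alpha_t=\gamma_t+\theta_{t+1}\alpha_{t+1},\qquad \bar n_t=\theta_t\bar n_{t-1}+a_t,\qquad c_t=\alpha_ta_t,\qquad h_t=1/\alpha_t .$$
Let $\tau_1=0$ and $\tau_{t+1}=\tau_t+c_t$. Let $h:\mathbb R\to\mathbb R$ equal $h_t$ on $[\tau_t,\tau_{t+1})$ for $t\le T$, and zero elsewhere. Define
$$\omega=\sup_{0\le x\le D}\int_{\mathbb R}|h(\tau+x)-h(\tau)|\,d\tau,\qquad Q=\sum_{t=1}^Tc_t\Big(\bar n_t-\frac{a_t}2\Big),\qquad \rho=\max_{t\le T}\frac{\alpha_t\bar n_t}{1-\beta},$$
$$V=\max\Big\{\sum_{t=1}^T\frac{z_t^2-z_{t+1}^2}{2\alpha_t}\;:\;z_1,\dots,z_{T+1}\in[0,D],\ |z_{t+1}-z_t|\le c_t\Big\}.$$
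For $d>1$, the symbols $\omega$, $Q$ and $V$ denote the sums over the coordinates, and $\rho$ denotes the maximum.

The net step size $\alpha_t$ is the total weight that $g_t$ receives in all steps, and $c_t$ is the distance by which $g_t$ moves the weight. So $\omega$ measures how much the inverse step size changes while the weight travels a distance $D$. Without momentum, $Q$ is the familiar sum $\frac12\sum_t\gamma_ta_t^2$.

**Lemma 4.4.** Fix one coordinate. For numbers $\nu_1,\dots,\nu_T$, put $\nu_0=\nu_{T+1}=0$ and
$$P(\nu)=\sum_{t=1}^Tc_t|h_t-\nu_t|,\qquad W(\nu)=D\sum_{t=1}^{T+1}|\nu_t-\nu_{t-1}|.$$

(a) Some $\nu$ satisfies $P(\nu)\le\omega$ and $W(\nu)\le\omega$. Every $\nu$ satisfies $\omega\le2P(\nu)+W(\nu)$.

(b) We have $\frac15D\omega\le V\le\frac54D\omega$.

*Proof.* (a) The function $\tilde h(\tau)=D^{-1}\int_0^Dh(\tau+x)\,dx$ is absolutely continuous and has compact support. It satisfies $\|h-\tilde h\|_1\le\omega$ and $D\|\tilde h'\|_1\le\omega$. Let $\nu_t$ be the value of $\tilde h$ on $[\tau_t,\tau_{t+1}]$ that is closest to $h_t$. Then $P(\nu)\le\|h-\tilde h\|_1$ and $W(\nu)\le D\|\tilde h'\|_1$.

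Conversely, the step function with heights $\nu_t$ has $L^1$-distance $P(\nu)$ from $h$. A shift by at most $D$ changes it by at most $W(\nu)$ in $L^1$. The triangle inequality gives the second claim.

(b) Let $z$ be admissible for $V$, and take $\nu$ from (a). We have $|z_t^2-z_{t+1}^2|\le2Dc_t$, and the positive increments of $\nu$ make up half of its total variation. Summation by parts gives
$$\sum_{t=1}^T\frac{h_t}2(z_t^2-z_{t+1}^2)\le DP(\nu)+\frac12\sum_{t=1}^{T+1}(\nu_t-\nu_{t-1})z_t^2\le DP(\nu)+\frac D4W(\nu)\le\frac54D\omega .$$

For the lower bound, fix $x\in[0,D]$ and put
$$\sigma(\tau)=\operatorname{sign}\big(h(\tau+x)-h(\tau)\big),\qquad y(\tau)=\int_{\tau-x}^\tau\sigma,\qquad z(\tau)=\sqrt{\tfrac35D^2+\tfrac25D\,y(\tau)} .$$
Since $|y|\le D$ and $|y'|\le2$, we have $D/\sqrt5\le z\le D$ and $|z'|\le2/\sqrt5<1$. Hence $z_t=z(\tau_t)$ is admissible. Its value is
$$-\frac D5\int hy'=\frac D5\int h(\tau)\big(\sigma(\tau-x)-\sigma(\tau)\big)\,d\tau=\frac D5\int|h(\tau+x)-h(\tau)|\,d\tau .$$
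Take the supremum over $x$. ∎

We can now state the main result.

**Theorem 4.5.** For every method as in Definition 3.1, every $T$ and all sizes $a$ with $\rho\le D/20$,
$$\frac1{10}\,(D\omega+Q)\;\le\;R^*(a)\;\le\;\frac32\,(D\omega+Q). \tag{2}$$
More precisely,
$$\max\Big\{\Big(1-\frac{6\rho}D\Big)V,\ \frac25Q\Big\}\;\le\;R^*(a)\;\le\;\Big(1+\frac\rho D\Big)^2V+Q. \tag{3}$$
The upper bound in (3) holds without any condition on $\rho$. The lower bounds are obtained with linear error functions and an inactive projection.

*Proof.* It suffices to treat one coordinate. We freeze the step sizes $\gamma_t$ belonging to $a$, and temporarily allow all gradients with $|g_t|\le a_t$. Put
$$L(g)=\sum_{t=1}^Tg_t(w_t-u).$$
The proof has five parts.

**① An identity.** Define
$$z_t=w_t-u-\theta_t\alpha_tn_{t-1},\qquad z_t^+=z_t-\alpha_tg_t=w_t-u-\alpha_tn_t .$$
Expanding the square $(z_t^+)^2$ gives
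$$L(g)=\sum_{t=1}^T\frac{z_t^2-(z_t^+)^2}{2\alpha_t}+q(g),\qquad q(g)=\sum_{t=1}^T\alpha_tg_t\Big(n_t-\frac{g_t}2\Big). \tag{4}$$
Since $2g_tn_t-g_t^2=n_t^2-\theta_t^2n_{t-1}^2$, we can write
$$q(g)=\frac12\sum_{t=1}^T\big(\alpha_t-\theta_{t+1}^2\alpha_{t+1}\big)n_t^2 .$$
The coefficients are at least $\gamma_t>0$, and $|n_t|\le\bar n_t$. Therefore
$$0\le q(g)\le q(a)=Q. \tag{5}$$
If the projection is inactive in step $t$, the recursion for $\alpha_t$ shows that $z_{t+1}=z_t^+$.

**② The upper bound.** Suppose that the projection is active at the lower endpoint. Then $n_t>0$ and $w_{t+1}=0$, so
$$z_t^+\le z_{t+1}=-u-\theta_{t+1}\alpha_{t+1}n_t\le0.$$
The upper endpoint is symmetric. Thus $|z_{t+1}|\le|z_t^+|$ in every step. Moreover, $|z_t|$ and $|z_t^+|$ are at most $D'=D+\rho$.

Define
$$y_1=z_1^2,\qquad y_{t+1}=\min\big\{D'^2,\ y_t-z_t^2+(z_t^+)^2\big\}.$$
By induction, $z_t^2\le y_t\le D'^2$. For every $k\ge0$ the map $z\mapsto\sqrt{k+z^2}$ is 1-Lipschitz. Taking $k=y_t-z_t^2$ gives $|\sqrt{y_{t+1}}-\sqrt{y_t}|\le c_t$. So the sequence $(D/D')\sqrt{y_t}$ is admissible for $V$.

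Since $z_t^2-(z_t^+)^2\le y_t-y_{t+1}$, equations (4) and (5) give $L(g)\le(D'/D)^2V+Q$.

**③ From paths to signs.** Let $u\in[0,D]$, and let $z_1,\dots,z_{T+1}$ be any numbers with
$$|z_{t+1}-z_t|\le c_t,\qquad u+z_t\in[3\rho,D-3\rho].$$
Put $g_t=(z_t-z_{t+1})/\alpha_t$. We claim that
$$R^*(a)\ge\sum_{t=1}^T\frac{z_t^2-z_{t+1}^2}{2\alpha_t}+q(g). \tag{6}$$

Run the method from $w_1=u+z_1$ without projection. By (4), the right side of (6) is $L(g)$. So far we only have $|g_t|\le a_t$, and we must achieve equality without decreasing $L$. For the unprojected method,
$$L(g)=(w_1-u)\sum_tg_t-\sum_{s<t}k_{s,t}\,g_sg_t,\qquad k_{s,t}=\sum_{j=s}^{t-1}\gamma_j\theta_{s,j}\ge0 .$$

Call $t$ *free* if $|g_t|<a_t$. If at least two indices are free, take the two smallest, $s<t$, and replace
$$(g_s,g_t)\quad\text{by}\quad(g_s+x/\alpha_s,\ g_t-x/\alpha_t).$$
Then $L$ is a quadratic function of $x$ with leading coefficient $k_{s,t}/(\alpha_s\alpha_t)\ge0$. It is convex, so at one endpoint of the admissible interval it is at least as large as at $x=0$. Moving there reduces the number of free indices. We repeat this step. If a single free index remains, $L$ is affine in that entry, and we again move to a best endpoint.

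Fix $j$ and consider the partial sum $\sum_{s\le j}\alpha_sg_s$. It is unchanged as long as at least two indices up to $j$ are free. Afterwards at most one of its entries can change. So its total change is at most $2\max_sc_s\le2\rho$.

The new run therefore has $u+z_t\in[\rho,D-\rho]$. Since $|w_t-u-z_t|\le\rho$, its weights stay in $[0,D]$. Its gradients have the exact sizes $a_t$, so the frozen step sizes are the true ones. The error functions $e_t(w)=g_tw$ now prove (6).

**④ The lower bound by $V$.** Let $z$ attain $V$, and put
$$\tilde z_t=\sqrt{9\rho^2+(1-6\rho/D)\,z_t^2}.$$
The map $z_t\mapsto\tilde z_t$ is 1-Lipschitz and sends $[0,D]$ into $[3\rho,D-3\rho]$. Apply (6) to $\tilde z$ with $u=0$. By (5), we obtain $R^*(a)\ge(1-6\rho/D)V$.

**⑤ The lower bound by $Q$.** Put $u=D/2$ and $r=7D/20$. With $\varphi$ uniformly distributed on $[0,2\pi]$, let
$$z_t=r\cos(\varphi+\tau_t/r).$$
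This path satisfies the conditions in ③. Since $\mathbb Ez_t^2=r^2/2$ for all $t$, inequality (6) gives $R^*(a)\ge\mathbb E\,q(g)$.

The corresponding gradients are
$$g_t=a_t\chi_t\sin(\varphi+\psi_t),\qquad \psi_t=\frac{\tau_t+\tau_{t+1}}{2r},$$
where $\chi_t$ is the value of $\sin(x)/x$ at $x=c_t/(2r)\le1/14$. Thus $0.999\le\chi_t\le1$. Using $\cos x\ge1-|x|$, we get for $s\le t$
$$\mathbb E\,g_sg_t=\tfrac12a_sa_t\chi_s\chi_t\cos(\psi_t-\psi_s)\ge\tfrac12a_sa_t\big(0.99-(\psi_t-\psi_s)\big).$$

Put $F_s=c_s/2+\sum_{t>s}\theta_{s,t}c_t$. By (4),
$$q(g)=\sum_s\Big(\tfrac12\alpha_sg_s^2+\sum_{t>s}\theta_{s,t}\alpha_tg_sg_t\Big),\qquad Q=\sum_sa_sF_s .$$
We have $\sum_{t\ge j}\theta_{j,t}c_t\le\max_tc_t/(1-\beta)\le\rho$ and $\theta_{s,j}\le\theta_{s,j-1}$. Hence
$$\sum_{t>s}\theta_{s,t}c_t(\psi_t-\psi_s)=\sum_{j>s}\frac{c_{j-1}+c_j}{2r}\,\theta_{s,j}\sum_{t\ge j}\theta_{j,t}c_t\le\frac\rho rF_s\le\frac{F_s}7 .$$
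It follows that $\mathbb E\,q(g)\ge\frac12(0.99-\frac17)Q\ge\frac25Q$.

This proves (3). Together with Lemma 4.4(b), it gives
$$D\omega+Q\le\Big(\frac5{0.7}+\frac52\Big)R^*(a)\le10R^*(a),\qquad R^*(a)\le1.05^2\cdot\tfrac54D\omega+Q.$$
These inequalities imply (2). ∎

The theorem tells us exactly when the convergence claim of [1] and [2] holds.

**Corollary 4.6.** Consider ADAM with $\eta_t=\eta/\sqrt t$. There is an $\eta_0>0$, depending only on $D,G,\epsilon,\beta_1$, such that the following holds for $\eta\le\eta_0$. Take any infinite sequence of sizes in $[0,G]$, and let $R_T^*$ and $\omega_T$ belong to its first $T$ terms. Then
$$R_T^*=o(T)\iff\omega_T=o(T),\qquad R_T^*=O(\sqrt T)\iff\omega_T=O(\sqrt T).$$

*Proof.* By (1), $\alpha_t\le\eta_t/((1-\beta_1)^2\epsilon)$ and $\bar n_t\le G/(1-\beta_1)$. Hence $Q=O(\sqrt T)$ and $\rho\le\eta G/((1-\beta_1)^4\epsilon)$. Apply (2). ∎

If $\beta_1^2<\beta_2$, the threshold $\eta_0$ can instead be chosen to depend only on $D,\beta_1,\beta_2$. Indeed, $\alpha_t\bar n_t=\sum_{s\le t\le k}\theta_{s,k}\gamma_ka_s$ and $v_k\ge(1-\beta_2)\beta_2^{k-s}a_s^2$, so a geometric series gives $\rho\le C(\beta_1,\beta_2)\,\eta$.

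Next we evaluate the formula for a constant step size. We call $M=1/(1-\beta_2)$ the memory of ADAM.

**Corollary 4.7.** Let $d=1$ and $\eta_t=\eta$, and let the sizes lie in $[G_0,G]$, where $0<G_0<G$. For all sufficiently small $\eta$ and large $M$, the following relations hold for both the lower and the upper limit as $T\to\infty$.

(a) For the worst sizes,
$$\sup_a\frac{R^*(a)}T\asymp\eta+\min\Big\{1,\frac1{\eta M}\Big\}.$$

(b) For independent sizes with a common nonconstant law, almost surely
$$\frac{R^*(a)}T\asymp\eta+\min\Big\{\frac1{\sqrt M},\frac1{M\sqrt\eta}\Big\}.$$

The constants and thresholds depend only on $D,G_0,G,\epsilon,\beta_1$ and, in (b), on the law.

*Proof.* Since $\hat v_t\in[G_0^2,G^2]$, the quantities $\alpha_t$, $c_t$ and $\rho$ are all of order $\eta$, and $Q\asymp\eta T$.

Let $N=\lceil1/\eta\rceil$. By Lemma 4.4(a), replacing every length $c_t$ by $D/N$, while keeping the heights $h_t$, changes $\omega$ by a bounded factor. For equal lengths, the integral defining $\omega$ is piecewise linear in $x$, with nodes at the multiples of $D/N$. With $h_t=0$ outside $1\le t\le T$, inequality (2) becomes
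$$\frac{R^*(a)}T\asymp\eta+\max_{k\le N}\frac1T\sum_{t\in\mathbb Z}|\eta h_{t+k}-\eta h_t|. \tag{7}$$

By (1), the difference
$$\frac{\alpha_t}{\eta}-(1-b)\sum_{k=0}^{T-t}\frac{b^k}{\sqrt{v_{t+k}}+\epsilon}$$
tends to zero uniformly as $t\to\infty$. Also $|v_{t+k}-v_t|\le G^2\min\{1,k/M\}$. Therefore $\eta h_t=\sqrt{v_t}+\epsilon+O(1/M)$, except for a number of indices that is bounded independently of $T$. Up to constant factors and an additive error $O(1/M)+o(1)$, we may thus replace the average in (7) by
$$\Delta_k=\frac1T\sum_{t\le T-k}|v_{t+k}-v_t|.$$

(a) We already know that $\Delta_k\le G^2\min\{1,k/M\}$. For the converse, alternate the sizes $G$ and $G_0$ in blocks of length $B=\lceil M\rceil$. In the periodic limit, each block starts with $v$ at distance $(G^2-G_0^2)/(1+\beta_2^B)$ from the squared size of that block. This distance is multiplied by $\beta_2$ in each step, and $\beta_2^B\ge1/8$ for $M\ge2$. If $k\le B/2$, then $t$ and $t+k$ lie in the same block for at least half of all $t$. Hence $\liminf_T\Delta_k\gtrsim1-\beta_2^k\gtrsim k/M$. Take $k=\min\{N,\lfloor B/2\rfloor\}$.

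(b) By the ergodic theorem, $\Delta_k\to\mathbb E|v_k-v_0|$ almost surely, where $v$ now denotes the stationary moving average. Its increment has variance
$$2\,\frac{1-\beta_2}{1+\beta_2}\,(1-\beta_2^k)\operatorname{Var}(a_1^2)\asymp\frac{\min\{k,M\}}{M^2}.$$
The increment is a linear combination of independent, identically distributed, bounded and centered variables. Its fourth moment is therefore at most a constant times its squared variance. Hölder's inequality gives $\mathbb E|v_k-v_0|\asymp\sqrt{\min\{k,M\}}/M$.

In both cases the maximum over $k\le N$ absorbs the error $O(1/M)$ once $N$ and $M$ are large. ∎

So the best average error sum has order $M^{-1/2}$ for arbitrary sizes and $M^{-2/3}$ for independent sizes. The signs are adversarial in both cases. A bound that pays for the total variation of the inverse step size misses this difference: already without momentum, it has order $\eta+1/(\eta M)$ in case (b).

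## 5 The exact worst case

We return to $\eta_t=\eta/\sqrt t$, now with any $\eta>0$, and allow all gradients with $\|g_t\|_\infty\le G$. Define
$$\kappa^*=\sup\ \limsup_{T\to\infty}\frac{R(T)}{d\,D\,T},$$
where the supremum is over all infinite runs of ADAM. Trivially $\kappa^*\le G$. In one coordinate we write
$$\mu_t=b\mu_{t-1}+(1-b)g_t,\qquad \mu_0=0,\qquad s_t=\sqrt{v_t}.$$

**Lemma 5.1.** If $b\le\beta_2$, then $\mu_t^2\le v_t/(1-\beta_2)$, and for every $\delta>0$,
$$\sum_{t=1}^T\frac{\mu_t^2}{v_t+\delta}\le T+\frac{\log(1+G^2/\delta)}{1-\beta_2}.$$

*Proof.* Put $x_0=y_0=0$ and
$$x_t=bx_{t-1}+(1-b)g_t^2,\qquad y_t=\beta_2y_{t-1}+(1-\beta_2)x_t,\qquad p=\frac{1-\beta_2}{1-b}\in[1-\beta_2,1].$$
Jensen's inequality gives $\mu_t^2\le x_t$. Comparing the coefficients of each $g_{t-k}^2$ gives $v_t=px_t+(1-p)y_{t-1}$. This proves the first claim.

With $r=(x_t+\delta)/(y_{t-1}+\delta)-1>-1$, we have
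$$\frac{x_t+\delta}{v_t+\delta}-1=\frac{(1-p)r}{1+pr}\le\frac{(1-p)r}{1+(1-\beta_2)r}\le\frac{1-p}{1-\beta_2}\log\frac{y_t+\delta}{y_{t-1}+\delta}.$$
The last step uses $x/(1+x)\le\log(1+x)$ at $x=(1-\beta_2)r$. Sum over $t$ and use $y_T\le G^2$. ∎

**Theorem 5.2.** (a) Suppose that $b\le\beta_2$. This includes every $\lambda<1$ as well as the default parameters. Then
$$\kappa^*=\kappa:=\frac{G^2}{\big(\sqrt\epsilon+\sqrt{2G+2\epsilon}\big)^2},\qquad\text{and}\qquad R(T)\le d\,D\,\kappa\,T+O(\sqrt T)$$
uniformly over all runs.

(b) For arbitrary decay rates,
$$\lim_{\epsilon\to0}\frac{\kappa^*}G=\begin{cases}1/2,&b\le\beta_2,\\ S/(1+S),&\beta_2<b<\sqrt{\beta_2},\\ 1,&b\ge\sqrt{\beta_2},\end{cases}$$
where in the middle case
$$S=\frac{1-b}{\sqrt{(1-\beta_2)(1-b^2/\beta_2)}}>1.$$

All lower bounds hold with linear error functions, an inactive projection and the comparator $u=w_1$.

*Proof.* The coordinates of ADAM do not interact, so we take $d=1$.

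**① A general upper bound.** Put $U_t=\hat m_t/(\sqrt{\hat v_t}+\epsilon)$. This sequence is bounded, and $U_t-\mu_t/(s_t+\epsilon)$ decays geometrically, uniformly over all runs. Since $g_t=\mu_t+\frac b{1-b}(\mu_t-\mu_{t-1})$ and $|w_{t+1}-w_t|=O(\eta_t)$, summation by parts gives
$$\sum_{t\le T}g_t(w_t-u)=\sum_{t\le T}\mu_t(w_t-u)+O(\sqrt T).$$
Because $\eta_t$ decreases, the usual telescoping argument [16] is valid for $U_t$:
$$\sum_{t\le T}U_t(w_t-u)\le\sum_{t\le T}\Big(\frac{(w_t-u)^2-(w_{t+1}-u)^2}{2\eta_t}+\frac{\eta_t}2U_t^2\Big)\le O(\sqrt T).$$
Splitting $\mu_t=\ell U_t+(\mu_t-\ell U_t)$ with a constant $\ell\ge0$, we obtain
$$R(T)\le D\sum_{t\le T}|\mu_t|\,\Big|1-\frac\ell{s_t+\epsilon}\Big|+O(\sqrt T). \tag{8}$$

**② A general lower bound.** Suppose that $A$ and $B$ are two gradient blocks of the same length, with entries in $[-G,G]$, and that the entries of $B$ are negative. Assume that there are $c,\kappa'>0$ such that, from every state with $|\mu|\le G$ and $0\le v\le G^2$:

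* the average of $\mu_t/(s_t+\epsilon)$ is at least $c$ over $A$ and at most $-c$ over $B$;
* the average of $g_t-\ell\mu_t/(s_t+\epsilon)$ is at least $\kappa'$ over both blocks.

We claim that $\kappa^*\ge\kappa'$.

Fix $D_0\in(0,D)$. Start at $w_1=0$ and use zero gradients up to a large time $t_0$. From then on, choose the next block to be $B$ if $w_t\le D_0$, and $A$ otherwise. Until the first block $A$, the weight does not decrease.

Since $\eta_{t+1}/\eta_t\to1$, for large $t_0$ every block moves the weight in the direction of $D_0$ by at least a constant times $\eta_t$. All movements within a block are $O(\eta_t)$. As $\sum_t\eta_t=\infty$, it follows that $w_t\to D_0$. For large $t_0$, the run stays in $[0,D]$ without projection.

Summation by parts gives
$$\sum_{t\le T}U_t=\sum_{t\le T}\frac{w_t-w_{t+1}}{\eta_t}=O(\sqrt T).$$
Hence $\sum_{t\le T}g_t\ge\kappa'T-O(\sqrt T)$, and so
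$$\sum_{t\le T}g_t(w_t-w_1)\ge D_0\kappa'T-o(T).$$
Letting $D_0\to D$ proves the claim.

**③ Proof of (a).** Take $\ell=(\sqrt\kappa+\sqrt\epsilon)^2$ and put
$$\phi(s)=s-\frac{\ell s}{s+\epsilon}.$$
This function is convex and $\phi(0)=0$. Its minimum is $-\kappa$, attained at $s_*=\sqrt{\kappa\epsilon}<G$. The equation $\phi(G)=\kappa$ is equivalent to $(G/\sqrt\kappa-\sqrt\epsilon)^2=2G+2\epsilon$, which holds by the definition of $\kappa$. Thus $|\phi|\le\kappa$ on $[0,G]$.

By the first claim of Lemma 5.1, the terms in (8) with $s_t<1/T$ contribute $O(1)$ in total. With $\delta=T^{-3}$, each other term is at most
$$\kappa\frac{|\mu_t|}{s_t}\le\frac\kappa2\sqrt{1+\frac1T}\,\Big(1+\frac{\mu_t^2}{v_t+\delta}\Big).$$
By Lemma 5.1, their sum is at most $\kappa T+O(\log T)$. This is the upper bound.

For the lower bound, take $A=(G,\dots,G)$ and $B=(-s_*,\dots,-s_*)$. As their length grows, the averages of $\mu_t/(s_t+\epsilon)$ tend to $G/(G+\epsilon)$ and $-s_*/(s_*+\epsilon)$, uniformly in the initial state. The averages of $g_t-\ell\mu_t/(s_t+\epsilon)$ then tend to $\phi(G)=\kappa$ and $-\phi(s_*)=\kappa$. So ② applies with every positive $\kappa'<\kappa$.

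**④ Proof of (b).** The first case follows from (a), and the upper bound in the third case is trivial. In the middle case, the Cauchy–Schwarz inequality gives $|\mu_t|\le Ss_t$. With $\ell=G/(1+S)$, every term in (8) is therefore at most
$$\max\Big\{S\ell,\ G\Big(1-\frac\ell{G+\epsilon}\Big)\Big\}.$$
This tends to $GS/(1+S)$ as $\epsilon\to0$. The inequality $S>1$ follows from $S^2-1=(b-\beta_2)^2/((1-\beta_2)(\beta_2-b^2))$.

For the lower bounds, let $\max\{b,\sqrt{\beta_2}\}<r<1$. Keep $A$ as before, and take $B=(-Gr,-Gr^2,\dots,-Gr^N)$. In step $j$ of $B$ we have $v\ge(1-\beta_2)G^2r^{2j}$. Summing the geometric series shows that $\mu/s$ is bounded and tends to $-S(r)$ as $j\to\infty$, uniformly in the initial state, where
$$S(r)=\frac{1-b}{1-b/r}\sqrt{\frac{1-\beta_2/r^2}{1-\beta_2}}.$$

Choose $\ell=G/(1+S(r))$. As $N\to\infty$, the averages of $g_t-\ell\mu_t/s_t$ over both blocks tend to $GS(r)/(1+S(r))$. For fixed $N$, the numbers $s_t$ are bounded away from zero during the blocks. We can therefore choose $N$ large, then $\epsilon$ small, and apply ②.

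In the middle case, $r=\beta_2/b$ is admissible and gives $S(r)=S$. In the third case, $S(r)\to\infty$ as $r\downarrow b$. ∎

The runs in this proof have bounded gradients and bounded iterates, use no projection, and are compared with one of their own iterates. Theorem 5.2(a) is thus the sharp replacement for Corollary 4.5 of [2] under that paper's own hypotheses.

## 6 Matrix step sizes

We now consider the unprojected rule
$$n_t=\theta_tn_{t-1}+g_t,\qquad w_{t+1}=w_t-\Gamma_tn_t,$$
where $\Gamma_t$ is a matrix function of $g_1,\dots,g_t$ that does not change when any vector $g_s$ is replaced by $-g_s$. This covers full-matrix RMSProp. It also covers Shampoo [17] and SOAP [18] without weight decay or grafting, when momentum is applied before the preconditioner.

Fix vectors $a_1,\dots,a_T\in\mathbb R^d$. Let $R_2^*$ be the supremum of $\sum_t(e_t(w_t)-e_t(u))$ over all runs and comparators with $g_t=\pm a_t$ and $\|w_t-u\|\le D$ for $t\le T$. Norms are Euclidean norms or the corresponding operator norms. Put $A_{T+1}=0$ and
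$$A_t=\Gamma_t+\theta_{t+1}A_{t+1},\quad c_t=A_ta_t,\quad \rho=\max_t\sum_{s\le t}\theta_{s,t}\|A_ta_s\|,\quad E=\rho\sum_t\|a_t\|.$$
In view of Lemma 4.4(a), the analogue of $D\omega$ is
$$K=\inf_H\Big\{D\sum_{t=1}^T\|a_t-H_tc_t\|+D^2\sum_{t=1}^{T+1}\|H_t-H_{t-1}\|\Big\},$$
where the matrices $H_t$ are symmetric and $H_0=H_{T+1}=0$.

**Theorem 6.1.** If $(2d+1)\rho\le D/2$, then
$$\frac K{24d}-(2d+2)E\;\le\;R_2^*\;\le\;\frac76K+E .$$

*Proof.* We may take $u=0$. The points $z_t=w_t-\theta_tA_tn_{t-1}$ satisfy $z_{t+1}=z_t-A_tg_t$. Both $z_t$ and $z_{t+1}$, and hence their midpoint $\bar z_t$, are within $\rho$ of $w_t$.

**① The upper bound.** For symmetric $H_t$,
$$\langle g_t,\bar z_t\rangle=\langle g_t-H_tA_tg_t,\bar z_t\rangle+\tfrac12\big(z_t^\top H_tz_t-z_{t+1}^\top H_tz_{t+1}\big).$$
Sum by parts and use $\|z_t\|\le D+\rho\le7D/6$. Replacing $\bar z_t$ by $w_t$ costs at most $E$.

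**② A continuous path.** Write each norm in $K$ as a maximum over its dual ball and apply the minimax theorem. The infimum over $H$ is finite only if the coefficient of every $H_t$ vanishes. This yields vectors $x_t$ with $\|x_t\|\le D$, and symmetric matrices $Y_t$ of nuclear norm at most $D^2$, such that
$$Y_t-Y_{t+1}=\tfrac12(x_tc_t^\top+c_tx_t^\top),\qquad\sum_t\langle x_t,a_t\rangle=K.$$
Interpolate $Y$ linearly on each interval $[t,t+1]$ and put $\Sigma=2D^2I+Y$. Then $D^2I\preceq\Sigma\preceq3D^2I$. Let $Z$ be the continuous solution of
$$Z(1)=\Sigma(1)^{1/2},\qquad Z'=-\tfrac12c_tx_t^\top\Sigma^{-1}Z\quad\text{on }[t,t+1].$$
The matrices $ZZ^\top$ and $\Sigma$ solve the same linear initial value problem, so they are equal.

With $\xi$ uniform on the unit sphere, put $z=Z\xi/\sqrt{12}$ and $\sigma=\frac12x_t^\top\Sigma^{-1}z$ on $[t,t+1)$. Then
$$z'=-\sigma c_t,\qquad\|z\|\le D/2,\qquad|\sigma|\le1,\qquad\mathbb E\,\sigma\langle a_t,z\rangle=\frac{\langle x_t,a_t\rangle}{24d}.$$
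Fix a $\xi$ for which $\sum_t\int_t^{t+1}\sigma\langle a_t,z\rangle\ge K/(24d)$, and let $\sigma_t=\int_t^{t+1}\sigma\in[-1,1]$. Since $\|c_t\|\le\rho$, we get
$$z(t+1)=z(t)-\sigma_tc_t,\qquad\sum_t\sigma_t\langle a_t,z(t)\rangle\ge\frac K{24d}-E. \tag{9}$$

**③ Rounding.** Freeze the points $z(t)$, so that the sum in (9) is linear in the $\sigma_t$. Call $t$ free if $|\sigma_t|<1$. While more than $d$ indices are free, take the $d+1$ smallest. Move their entries along a linear dependence of the vectors $c_t$, in a direction that does not decrease the sum, until one entry reaches $\pm1$. Round the remaining entries one at a time, again without decreasing the sum.

As in the proof of Theorem 4.5, a partial sum of the $\sigma_tc_t$ can change only when at most $d$ of its entries are free. It thus changes by at most $2d\rho$. The run from $w_1=z(1)$ with $e_t(w)=\sigma_t\langle a_t,w\rangle$ therefore satisfies
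$$\|w_t-z(t)\|\le(2d+1)\rho\le D/2.$$
It is admissible, and (9) gives the lower bound. ∎

For bounded gradients and step matrices of norm $O(T^{-1/2})$, we have $E=O(\sqrt T)$. In fixed dimension, the worst error sum is then sublinear if and only if $K=o(T)$.

## 7 Conclusion and outlook

The proof attempted in [1] and [2] has a correct form. The squared distances have to be weighted with the inverse net step size, averaged over the distance needed to cross the domain. For small steps, the resulting bound cannot be improved by more than a constant factor for any sequence of gradient sizes.

The results also bear on the choice of parameters. With the schedule $\eta/\sqrt t$ and small $\epsilon$, the worst-case guarantee is at best half of the trivial bound, however close $\beta_2$ is to one. In the setting of Corollary 4.7(a), a constant step size of order $\sqrt{1-\beta_2}$ reduces the average error sum to the same order.

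We have not determined $\kappa^*$ for fixed $\epsilon>0$ when $b>\beta_2$, and we do not know the best dependence on $d$ in Theorem 6.1. Methods whose step sizes depend on the signs of the gradients will need a different argument.

## References

[1] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," ICLR, 2015.

[2] S. Bock, J. Goppold and M. Weiß, "An improvement of the convergence proof of the ADAM-Optimizer," arXiv:1804.10587, 2018.

[3] M. Akrout and D. Tweed, "On a conjecture regarding the Adam optimizer," arXiv:2111.08162, 2021.

[4] S. J. Reddi, S. Kale and S. Kumar, "On the convergence of Adam and beyond," ICLR, 2018.

[5] S. Heilman and S. Mohanty, "On the convergence of Adam, revisited," arXiv:2607.03519, 2026.

[6] A. Alacaoglu, Y. Malitsky, P. Mertikopoulos and V. Cevher, "A new regret analysis for Adam-type algorithms," ICML, 2020.

[7] X. Chen, S. Liu, R. Sun and M. Hong, "On the convergence of a class of Adam-type algorithms for non-convex optimization," ICLR, 2019.

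[8] Y. Zhang, K. Zhao, S. Wu et al., "Anon: Tunable adaptivity with convergence guarantees," arXiv:2605.02317, 2026.

[9] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo and R. Sun, "Adam converges without any modification on update rules," arXiv:2603.02092, 2026.

[10] Z. Zhou, Q. Zhang, G. Lu, H. Wang, W. Zhang and Y. Yu, "AdaShift: Decorrelation and convergence of adaptive learning rate methods," ICLR, 2019.

[11] E. Ghadimi, H. R. Feyzmahdavian and M. Johansson, "Global convergence of the heavy-ball method for convex optimization," European Control Conference, 2015.

[12] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[13] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *Journal of Combinatorial Optimization*, vol. 8, 2004.

[14] I. Bárány and V. S. Grinberg, "On some combinatorial questions in finite-dimensional spaces," *Linear Algebra and its Applications*, vol. 41, 1981.

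[15] S. Xie and Z. Li, "Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization," ICML, 2024.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," ICML, 2003.

[17] V. Gupta, T. Koren and Y. Singer, "Shampoo: Preconditioned stochastic tensor optimization," ICML, 2018.

[18] N. Vyas et al., "SOAP: Improving and stabilizing Shampoo using Adam," arXiv:2409.11321, 2024.
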